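# On the Optimal Recovery of Graph Signals from Corrupted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a smooth graph signal is observed at some vertices with errors that are small in $\ell_2$, suitably tuned Laplacian regularization has the least possible worst-case error. We study the situation where, in addition, $s$ of the labels are arbitrary. Finding the smoothest signal that fits all but $s$ labels is NP-hard, and penalizing the number of misfits can miss the optimal error by a factor of order $\sqrt s$, whatever the parameter. Our main result is a deterministic polynomial-time recovery map whose worst-case error is within $O(\sqrt{\log s})$ of optimal for every weighted graph, labeled set, and linear quantity of interest. The factor is an absolute constant on planar graphs. It is also an absolute constant on all graphs if the benchmark faces one percent more corruptions, or if two answers may be returned. In the absence of $\ell_2$-noise, the map does not need to know the smoothness level. For such maps, the Small-Set Expansion Hypothesis rules out a constant factor on general graphs.

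## I. Introduction

Many datasets consist of values attached to the vertices of a network, with only some of these values observed. The usual way to estimate the others is to assume that neighbors carry similar values and to minimize the Laplacian quadratic form, either under interpolation constraints [22] or together with a least-squares term [3]. Foucart, Liao, and Veldt [9] gave this practice a worst-case justification. For labeling errors bounded in $\ell_2$, they computed a regularization parameter for which no other method has a smaller worst-case error. Their guarantee holds for every graph and every labeled set.

An $\ell_2$-bound does not cover failed sensors, mistyped entries, or poisoned data. One unbounded error gives every nonzero linear method an infinite worst-case error. The natural remedy is to find the smoothest signal that fits all but $s$ labels. Kyng, Rao, Sachdeva, and Spielman [16] solved this problem for Lipschitz smoothness and proved it NP-hard for Laplacian smoothness. Its penalized version is tractable [12, 13, 14]. Other related work treats convex relaxations [18], computable risk bounds under sparse contamination [2], identifiability under sparse corruption [11], and optimal recovery under $\ell_1$-bounded errors [8]. We know of no earlier efficient method whose error under $s$ corruptions is compared with the optimal one on arbitrary graphs. The penalized program yields a factor $O(\sqrt s)$, and we show that no choice of its parameter does better in general.

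In this article, the factor is reduced to $O(\sqrt{\log s})$, with no assumption on the graph, the labeled set, or $s$. The method computes two regularized solutions, the second being encouraged to trust the labels that the first rejected. A median argument shows that one of them is always within a constant factor of optimal. Two semidefinite programs then choose between them. A wrong choice is possible only when the two solutions are close on the scale of the optimal error. Finally, we give complexity-theoretic evidence that some loss in this last step is unavoidable when the smoothness level is unknown.

## II. Optimal Recovery with Corrupted Labels

Consider an undirected graph $G$ on $V=\{1,\dots,N\}$ with weights $w_{ij}\ge0$ and Laplacian $L$, and write
$$\|f\|_L^2=\langle Lf,f\rangle=\sum_{i<j}w_{ij}(f_i-f_j)^2 .$$
The map $\Lambda$ restricts a signal to the labeled set $V_\ell\subseteq V$. Given $\varepsilon>0$, $\eta\ge0$, and an integer $s\ge1$, the model set and the uncertainty set are
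$$\mathcal K=\{f:\|f\|_L\le\varepsilon\},\qquad \mathcal E_s=\{e+o:\ \|e\|_2\le\eta,\ \|o\|_0\le s\},$$
where $\|o\|_0$ counts nonzero entries. The quantity of interest is a linear map $Q:\mathbb R^N\to\mathbb R^n$, and $\mathbb R^n$ carries an arbitrary norm. The global worst-case error of a recovery map $\Delta$ and its optimal value are
$${\rm gwce}_{Q,s}(\Delta)=\sup_{f\in\mathcal K,\ e\in\mathcal E_s}\|Q(f)-\Delta(\Lambda f+e)\|,\qquad R_s=\inf_\Delta{\rm gwce}_{Q,s}(\Delta).$$
The infimum runs over all maps, computable or not. Taking $s=0$ and the Euclidean norm gives the global setting of [9].

The benchmark $R_s$ is nondecreasing in $s$ and can jump. On a connected graph with $2s+1$ labels and $Q=I_N$, for instance, $R_s$ is finite and $R_{s+1}$ is infinite. A comparison with $R_s$ therefore cannot afford to lose even one label.

We measure errors with a seminorm that does not involve $Q$. For an integer $t\ge1$, let
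$$\mathcal N_t(h)=\inf\Big\{\sum_k\|h^k\|_L:\ h=\sum_kh^k,\ \|\Lambda h^k\|_0\le2t\Big\},\tag{1}$$
the sums being finite. Given observations $y$, the set of labels rejected by a signal $g$ is
$$T(g)=\{i\in V_\ell:g_i\ne y_i\}.$$

The $\ell_2$-part of the noise can be absorbed into the graph. If $\eta>0$, form $G^+$ by attaching to each $i\in V_\ell$ a new leaf $i^+$ with weight $\varepsilon^2/\eta^2$ and moving the label $y_i$ to $i^+$. If $\eta=0$, let $G^+=G$. In the next lemma, proved in §1 of the supplementary material, $\|\cdot\|_L$, $T$, and $\mathcal N_t$ refer to $G^+$.

**Lemma 1.** If $f\in\mathcal K$ and $y\in\Lambda f+\mathcal E_s$, then $f$ extends to a signal $f^+$ on $G^+$ with $\|f^+\|_L\le\sqrt2\,\varepsilon$ and $|T(f^+)|\le s$. If $R_t<\infty$, then every signal $h$ on $G^+$ satisfies $\|Q(h_{|V})\|\le R_t\,\mathcal N_t(h)/\varepsilon$.

From now on, we work on $G^+$ and drop the superscript. Thus $f$ denotes any signal whose set $T^*=T(f)$ has at most $s$ elements. By Lemma 1, a bound $\mathcal N_t(\widehat f-f)\le c\|f\|_L$ gives an error of at most $\sqrt2\,c\,R_t$ for all $Q$ at once.

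Running times refer to rational inputs. The symbol $\lesssim$ hides absolute constants, and $[x]=\min\{1,\max\{0,x\}\}$ is applied entrywise to vectors.

## III. Selection of a Regularized Solution

We first record what one regularized solution can achieve. We then treat two candidates, and finally the choice between them.

### A. Background on $\ell_0$-regularization

Give each label a positive integer cost $c_i$ and set $c(g)=\sum_{i\in T(g)}c_i$. For $\gamma\ge0$, consider
$$\underset{g\in\mathbb R^N}{\rm minimize}\quad\|g\|_L^2+\gamma\,c(g).\tag{2}$$
Discretized programs of this kind reduce to minimum cuts [13, 14], and the continuous ones reduce to submodular minimization [12]. A classical parametric search [6] then gives the following statement, see §2.

**Lemma 2.** Given $u>0$, one can compute, in time polynomial in the input size and in $\sum_ic_i$, a solution $g$ of (2) for some $\gamma$ such that $c(g)\le u$ and
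$$\|g\|_L^2\le\frac{u}{u-c(h)}\,\|h\|_L^2\qquad\text{for every $h$ with }c(h)<u.$$

With unit costs and $u=s+1/2$, this yields $\mathcal N_s(g-f)\le(1+\sqrt{2s+1})\|f\|_L$. Better tuning cannot improve the order of this bound. In §3, we exhibit a tree on which, for every $\gamma>0$, every solution of (2) with unit costs has error at least $(\sqrt s/6)R_s$.

### B. Near optimality with two candidates

Fix an integer $\kappa\ge2$ and apply Lemma 2 twice:

- the signal $a$ is obtained with unit costs and $u=(1+1/\kappa)s$;
- the signal $a'$ is obtained with cost $\kappa+1$ on $T(a)$, cost $\kappa$ elsewhere, and $u=(\kappa+3/4)s$.

Lists of estimates are familiar in robust statistics, where they compensate for a lack of identifiability [4]. Here the list serves a computational purpose.

**Theorem 3.** Take $\kappa=2$. For every linear $Q$, every $f\in\mathcal K$, and every $y\in\Lambda f+\mathcal E_s$, the two candidates, restricted to the original vertices, satisfy
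$$\min\{\|Q(f)-Q(a)\|,\ \|Q(f)-Q(a')\|\}\le18\,R_s.$$

The theorem follows from Lemma 1 and the next lemma, since $\sqrt2\,(1+\sqrt{11}+2\sqrt{15})<18$.

**Lemma 4.** For every $\kappa\ge2$,
$$\min\{\mathcal N_s(a-f),\mathcal N_s(a'-f)\}\le\big(1+\sqrt{4\kappa+3}+2\sqrt{5\kappa+5}\big)\|f\|_L.$$

*Proof.* Write $T=T(a)$ and $T'=T(a')$. Lemma 2 gives
$$|T|,|T'|\le(1+1/\kappa)s,\qquad\|a\|_L^2\le(\kappa+1)\|f\|_L^2,\tag{3}$$
$$\|a'\|_L^2\le(4\kappa+3)\|f\|_L^2\quad\text{if }|T\cap T^*|\le s/2.\tag{4}$$
For $g\in\{a,a'\}$, the vector $\Lambda(g-f)$ is supported on $T(g)\cup T^*$. Depending on whether this set has at most $2s$ elements,
$$\mathcal N_s(g-f)\le\|g\|_L+\|f\|_L,\quad\text{or else}\quad|T(g)|>s\ \text{ and }\ |T(g)\cap T^*|<s/\kappa.\tag{5}$$
If $a$ satisfies the first alternative, we are done. Otherwise (4) applies, and we are done if $a'$ satisfies the first alternative. In the remaining case, $|T\cap T^*|<s/\kappa$ and $|T'|>s$. The budget for $a'$ then forces $|T\cap T'|\le3s/4$.

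Let $g$ be the entrywise median of $a$, $a'$, and $f$. The median is $1$-Lipschitz for the maximum norm, so
$$\|g\|_L^2\le\|a\|_L^2+\|a'\|_L^2+\|f\|_L^2\le(5\kappa+5)\|f\|_L^2.$$
Moreover, $g_i=y_i$ whenever two of the three signals equal $y_i$. Hence $\Lambda(a'-g)$ is supported on $T'\cup(T\cap T^*)$, and $\Lambda(g-f)$ is supported on $T^*\cup(T\cap T')$. Both sets have at most $2s$ elements. It follows that $\mathcal N_s(a'-f)\le\|a'-g\|_L+\|g-f\|_L$, which gives the claim. ∎

### C. Near optimality with a single answer

Now take $\kappa=2^{25}$ and define
$$b=a'-a,\qquad P=\{i\in V_\ell:b_i\ne0\},\qquad p=|P|,\qquad\delta=p-2s.$$
If $\delta\le0$, we return $a$. Suppose that $\delta\ge1$. Since $P\subseteq T\cup T'$, (3) gives $\delta\le2s/\kappa\le p/\kappa$. Split $P$ according to the candidate that each label favors:
$$A=\{i\in P:(y_i-a_i)/b_i\ge1/2\},\qquad A'=P\setminus A.$$
Let $M$ be the Laplacian with weights $w_{ij}\min\{b_i^2,b_j^2\}$.

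If the truth resembles $a$, it must still move at least halfway toward $a'$ on $|A|-s$ or more labels of $A$. We estimate the energy of such a move by a convex relaxation. Let $\sigma(A)$ be the infimum of the $\sigma\ge0$ for which there are an $N\times N$ matrix $X\succeq0$ and vectors $z^i\in[0,1]^N$, $i\in P$, with
$${\rm tr}(MX)\le\sigma,\qquad X_{jj}\le1\ \ (j\in V),\qquad\sum_{i\in A}X_{ii}\ge|A|-s,\tag{S1}$$
$$\|z^i\|_M\le\sqrt\sigma\,\Big(X_{ii}+\frac1p\Big),\qquad\sum_{j\in P}z^i_j\le\frac{4p}5X_{ii}\qquad(i\in P),\tag{S2}$$
$$X_{ij}^2\le z^i_j\,X_{jj}\qquad(i,j\in P).\tag{S3}$$
Define $\sigma(A')$ in the same way. For fixed $\sigma$, these constraints form a semidefinite feasibility problem. With $D=\|a\|_L^2+\|a'\|_L^2$, we return
$$\widehat f=\begin{cases}a'&\text{if }\sigma(A)>\sigma(A')+512D,\\ a&\text{otherwise.}\end{cases}\tag{6}$$
Let $\widehat\Delta(y)$ be the restriction of the returned signal to the original vertices. Finite precision is dealt with in §6.

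**Theorem 5.** The map $\widehat\Delta$ is computable in deterministic polynomial time from $G$, $V_\ell$, $s$, $\eta/\varepsilon$, and $y$. There is an absolute constant $C$ such that, for every linear $Q$ and every integer $m\ge0$,
$${\rm gwce}_{Q,s}(Q\circ\widehat\Delta)\le C\sqrt{\log\Big(2+\frac s{m+1}\Big)}\;R_{s+m}.$$
In particular, the error is at most $C\sqrt{\log(2+s)}\,R_s$. If $G$ has no $K_r$-minor, $r\ge3$, then the error of the same map is at most $Cr^2R_s$.

Set $\Theta=\log(2+s/(m+1))$. For the last assertion, set instead $m=0$ and $\Theta=r^4$, and note that attaching leaves creates no $K_r$-minor. The proof uses two lemmas, established in §4 and §5. Both assume that $\delta\ge1$.

**Lemma 6.** If $|T^*\cap(T'\setminus T)|\le s/2$, then $\sigma(A)\le256(D+\|f\|_L^2)$. If $|T^*\cap(T\setminus T')|\le s/2$, then the same bound holds for $\sigma(A')$.

**Lemma 7.** One has $\mathcal N_{s+m}(b)\lesssim\|b\|_L+\sqrt{\Theta\max\{\sigma(A),\sigma(A')\}}$.

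*Proof of Theorem 5.* By Lemma 1, it suffices to show that $\mathcal N_{s+m}(\widehat f-f)\lesssim\sqrt\Theta\|f\|_L$. By Lemma 4 and the triangle inequality, this holds for both candidates as soon as
$$\mathcal N_{s+m}(b)\lesssim\sqrt\Theta\,\|f\|_L.\tag{7}$$

Suppose that $\widehat f=a$. The first alternative of (5) settles the matter, so assume the second one. Then $|T\cap T^*|\le s/2$, and (3)–(4) give $D\lesssim\|f\|_L^2$. If $\delta\le0$, then $\mathcal N_s(b)\le\|b\|_L$, and (7) holds. If $\delta\ge1$, then Lemma 6 gives $\sigma(A')\lesssim\|f\|_L^2$, and (6) gives $\sigma(A)\lesssim\|f\|_L^2$. Lemma 7 now yields (7).

Suppose that $\widehat f=a'$. We first check that $D\lesssim\|f\|_L^2$. This follows from (3)–(4) if $|T\cap T^*|\le s/2$. Otherwise $|T^*\setminus T|<s/2$, so (6) and Lemma 6 give
$$512D<\sigma(A)\le256(D+\|f\|_L^2),$$
that is, $D<\|f\|_L^2$. The first alternative of (5) for $a'$ now settles the matter. Under the second one, $|T'\cap T^*|\le s/2$, so (6) and Lemma 6 give $\sigma(A')<\sigma(A)\lesssim\|f\|_L^2$. Lemma 7 again yields (7). ∎

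**Remark.** The map $\widehat\Delta$ does not depend on $Q$ or $m$. When $\eta=0$, it does not depend on $\varepsilon$ either, so its guarantee holds for all smoothness levels simultaneously.

**Remark.** The constant $C$ produced by the proof is very large. We have not optimized it or the running time.

## IV. A Computational Barrier

The Small-Set Expansion Hypothesis of Raghavendra and Steurer [19] is stated in §7. Under this hypothesis, the factor in Theorem 5 cannot be made constant for maps that, like ours, are not told $\varepsilon$.

**Theorem 8.** Assume the Small-Set Expansion Hypothesis and ${\rm P}\ne{\rm NP}$. There is $c>0$ such that the following holds for every sufficiently small $\theta>0$. No polynomial-time algorithm with input $(G,V_\ell,s,i_0,y)$ defines maps $\Delta$ that satisfy, for $\eta=0$, $Q(f)=f_{i_0}$, and all $\varepsilon>0$,
$${\rm gwce}_{Q,s}(\Delta)\le c\,\log^{1/4}(1/\theta)\;R_{s+\lfloor\theta s\rfloor}.$$
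In particular, no such algorithm is within a constant factor of $R_s$.

The proof is in §7. Against the same benchmark, Theorem 5 achieves $O(\log^{1/2}(1/\theta))$. Under the hypothesis, the best factor thus lies between two powers of $\log(1/\theta)$. We have not determined the exponent. Theorem 8 also leaves open whether a constant factor is possible when $\varepsilon$ is given.

## Supplementary Material

This part contains the proofs deferred from the main text.

### §1. Proof of Lemma 1

Write $y=\Lambda f+e+o$ with $\|e\|_2\le\eta$ and $\|o\|_0\le s$. If $\eta>0$, set $f^+_{i^+}=f_i+e_i$. The new edges add at most $\varepsilon^2$ to the energy, and $T(f^+)$ corresponds to the support of $o$. If $\eta=0$, take $f^+=f$.

For the second claim, homogeneity and the triangle inequality reduce the task to proving $\|Q(g)\|\le R_t$, where $g=h_{|V}$, $\|h\|_L\le\varepsilon$, and $h$ has at most $2t$ nonzero labeled values. In this case $\pm g\in\mathcal K$, and on the original graph
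$$\Lambda g=e+o'+o'',\qquad\|e\|_2\le\eta,\qquad\|o'\|_0,\|o''\|_0\le t.$$
The observation vector $o'-o''$ equals both $\Lambda g-e-2o''$ and $\Lambda(-g)+e+2o'$. Any recovery map therefore errs by at least $\|Q(g)\|$ on $g$ or on $-g$. ∎

We shall also use a converse. If $\eta=0$ and $Q$ is real-valued, then
$$R_t\le\varepsilon\,\sup\{|Q(h)|:\ \|h\|_L\le1,\ \|\Lambda h\|_0\le2t\}.\tag{8}$$
Indeed, two signals compatible with the same data differ by $2\varepsilon h$ for such an $h$, and one can return the midpoint of the range of compatible values of $Q$.

### §2. Proof of Lemma 2

For $I,J\subseteq V_\ell$, consider the convex quadratic program
$$\Phi(I,J)=\min\{\|g\|_L^2:\ g_i\le y_i\ (i\in V_\ell\setminus I),\ \ g_i\ge y_i\ (i\in J)\}.$$
Let $g$ and $g'$ be feasible for $(I,J)$ and $(I',J')$. Then $\max(g,g')$ is feasible for $(I\cup I',J\cup J')$, and $\min(g,g')$ is feasible for $(I\cap I',J\cap J')$. Edge by edge, one checks that
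$$\|\max(g,g')\|_L^2+\|\min(g,g')\|_L^2\le\|g\|_L^2+\|g'\|_L^2.$$
Hence $\Phi(I,J)+\gamma\sum_{i\in I}c_i+\gamma\sum_{i\in V_\ell\setminus J}c_i$ is submodular on two disjoint copies of $V_\ell$, and it can be minimized in polynomial time [10]. This solves (2). Indeed, a feasible $g$ has $T(g)\subseteq I\cup(V_\ell\setminus J)$. Conversely, any $g$ is feasible for $I=\{i:g_i>y_i\}$ and $J=\{i:g_i\ge y_i\}$, whose penalty is exactly $\gamma c(g)$.

If $c(0)\le u$, return $0$. Otherwise, maintain solutions $g^-$ and $g^+$ of (2), for possibly different parameters, with $c(g^-)\le u<c(g^+)$. Start from a least-energy interpolant of $y$, which is optimal for large $\gamma$, and from $0$, which is optimal for $\gamma=0$.

Solve (2) at the $\gamma$ for which $g^-$ and $g^+$ have equal objective values. This $\gamma$ lies between their two parameters. If the new solution is strictly better, its cost lies strictly between $c(g^-)$ and $c(g^+)$, since otherwise it would beat one of them at that signal's own parameter. Let it replace the signal whose cost is on the same side of $u$.

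After at most $\sum_ic_i$ rounds, $g^-$ and $g^+$ are optimal for the same $\gamma$. For any $h$ with $c(h)<u$, we then have
$$\gamma u\le\|h\|_L^2+\gamma c(h),\qquad\|g^-\|_L^2\le\|h\|_L^2+\gamma c(h).$$
The first inequality gives $\gamma\le\|h\|_L^2/(u-c(h))$. Substituting into the second one proves the claim for $g=g^-$. ∎

### §3. One regularization parameter is not enough

Let $\eta=0$, $\varepsilon=\sqrt2$, and $W=16s$. Join two unlabeled vertices $i_0,i_1$ by an edge of weight $s/4$, and take $Q(f)=f_{i_0}$. Attach to $i_0$ one leaf with weight $1$ and $s$ leaves with weight $W$, all labeled $1$. Attach to $i_1$ a set of $s+1$ leaves with weight $W$, one labeled $1/W$ and the others labeled $0$.

Let $f$ equal $1$ on the leaf of weight $1$, equal $1/W$ on the leaf labeled $1/W$, and vanish elsewhere. Then $f\in\mathcal K$ and $|T(f)|=s$. Any $h$ with $\|\Lambda h\|_0\le2s$ vanishes on a leaf of weight $W$. Cauchy–Schwarz along the path to that leaf and (8) give $R_s\le\sqrt{2(4/s+1/W)}\le3/\sqrt s$.

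Let $g$ solve (2) with unit costs and $\gamma>0$. Comparison with the constant $1$ and with an interpolant bounds its objective value by
$$\min\{\gamma(s+1),\ s/4+1/W\}.$$
Suppose that $g_{i_0}<1/2$. Then $g$ rejects the $s$ heavy leaves of $i_0$, since fitting one costs more than $W/4$. If $g$ rejected any further label, it would have to be constant with exactly $s+1$ rejections. No constant below $1/2$ has this property.

Thus $g$ fits the light leaf, and its objective value exceeds $1/4+\gamma s$. The first upper bound now forces $\gamma>1/4$, which contradicts the second one. We conclude that $|Q(g)-Q(f)|\ge1/2\ge(\sqrt s/6)R_s$.

### §4. Proof of Lemma 6

For $\psi\in[0,1]^N$ and an edge ordered so that $|b_j|\le|b_i|$, we have
$$b_i\psi_i-b_j\psi_j=(b_i-b_j)\psi_i+b_j(\psi_i-\psi_j).\tag{9}$$
Set $\rho_i=[(f_i-a_i)/b_i]$ when $b_i\ne0$, and $\rho_i=0$ otherwise. The entrywise product $b\rho$ equals ${\rm median}(a,a',f)-a$. By (9),
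$$|b_j||\rho_i-\rho_j|\le4\max\{|a_i-a_j|,|a'_i-a'_j|,|f_i-f_j|\},$$
so that $\|\rho\|_M^2\le16(D+\|f\|_L^2)$.

On $A\setminus T^*$, which has at least $|A|-s$ elements, we have $\rho\ge1/2$. On $T'\setminus(T\cup T^*)\subseteq P$, we have $f=y=a$, hence $\rho=0$. Under the first hypothesis, the latter set has at least
$$p-|T|-s/2\ge p-(3/2+1/\kappa)s\ge p/5$$
elements, because $s<p/2$.

Put $u=[4\rho]$ and $v=[4\rho-1]$. Then $v=1$ on $A\setminus T^*$, $\sum_{j\in P}u_j\le4p/5$, and $u_j=1$ whenever $v_j>0$. Consequently $X=vv^\top$ and $z^i=v_i^2u$ satisfy (S1)–(S3) with $\sigma=16\|\rho\|_M^2$.

The second claim follows by the same argument with $1-\rho$ in place of $\rho$, and with the roles of $T$ and $T'$ exchanged. ∎

### §5. Proof of Lemma 7

If $\delta\le2m$, then $\mathcal N_{s+m}(b)\le\|b\|_L$. Assume therefore that $\delta\ge2m+1$, and fix $\sigma>\max\{\sigma(A),\sigma(A')\}$. Call $\psi\in[0,1]^N$ a *cutoff* if $\|\psi\|_M^2\lesssim\Theta\sigma$. The entrywise maximum of two cutoffs is a cutoff, since its energy is at most the sum of their energies.

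We shall construct a cutoff $\psi^*$ that equals $1$ on at least $\delta-2m$ vertices of $P$ and equals $0$ on at least $\delta-2m$ vertices of $P$. Each of $b\psi^*$ and $b(1-\psi^*)$ then has at most $2(s+m)$ nonzero labeled values. By (9),
$$\mathcal N_{s+m}(b)\le2\|b\|_L+2\|\psi^*\|_M,$$
and the lemma follows by letting $\sigma$ decrease.

Take a solution of (S1)–(S3) for $A$. Write $X_{ij}=\langle v_i,v_j\rangle$ and $v_i=\|v_i\|\xi_i$ with unit vectors $\xi_i\in\mathbb R^N$. Say that $i$ and $j$ are *close* if $\|\xi_i-\xi_j\|\le1/4$. For unit vectors $\xi,\xi'$ in any Hilbert space and for $x,x'\ge0$, one has
$$\|x\xi-x'\xi'\|^2=(x-x')^2+xx'\|\xi-\xi'\|^2.\tag{10}$$

The construction has four steps. Step a) borrows the Gaussian embedding of [20] and the use of padded partitions for localization in [17]. Step b) uses the Poisson representation of max-stable fields [5].

**a) Localization.** *There are nonnegative unit vectors $\phi_i$, $i\in V$, in some space $L^2(\Omega)$ such that*
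$$\|\phi_i-\phi_j\|^2\lesssim\Theta\|\xi_i-\xi_j\|^2\ \text{ on edges},\qquad\langle\phi_i,\phi_j\rangle\le\frac{m+1}p\ \text{ if $i,j$ are not close}.\tag{11}$$

In general, let $\phi_i$ be the square root of the density of the standard Gaussian on $\mathbb R^N$ shifted to $\tau\xi_i$, where $\tau^2=128\log(p/(m+1))$. Then
$$\langle\phi_i,\phi_j\rangle=\exp(-\tau^2\|\xi_i-\xi_j\|^2/8),\qquad\|\phi_i-\phi_j\|^2\le\tau^2\|\xi_i-\xi_j\|^2/4.$$
Since $p\le3s$, this gives (11).

In the minor-free case, give each edge the length $\|\xi_i-\xi_j\|$ and let $d$ be the path distance. By [15, 7], there is a random partition of $V$ into parts of $d$-diameter at most $1/4$ with the following property, for some $\beta\lesssim r^2$. Each vertex is, with probability at least $1/2$, at distance at least $1/\beta$ from all other parts.

Let $\Omega$ consist of the pairs $(\Pi,S)$, where $S$ is a part of the partition $\Pi$, weighted by the probability of $\Pi$. The functions $\chi_i(\Pi,S)=\min\{1,\beta\,d(i,V\setminus S)\}$ satisfy $\|\chi_i\|^2\ge1/2$ and $\|\chi_i-\chi_j\|^2\le2\beta^2d(i,j)^2$. They are orthogonal when $i,j$ are not close. By (10), $\phi_i=\chi_i/\|\chi_i\|$ satisfies (11).

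**b) Rounding.** *Let $P_0=\{i\in P:X_{ii}\ge1/(2p)\}$. Suppose that $B\subseteq P_0$, an integer $\nu\ge m+1$, and $\lambda\in(0,256]$ satisfy*
$$\lambda X_{ii}\le1\ \ (i\in B),\qquad\mu:=\lambda\sum_{i\in B}X_{ii}\ge128\nu,\qquad\lambda\sum_{i\in P}X_{ii}\le\frac p{20}.$$
*Then some cutoff equals $1$ on at least $\nu$ vertices of $B$ and equals $0$ on at least $p/9$ vertices of $P$.*

Suppose first that some $i\in B$ is close to at least $\nu$ vertices of $B$, and put $h=z^i/X_{ii}$. By (S3), each such vertex $j$ has
$$h_j\ge\langle\xi_i,\xi_j\rangle^2\ge(31/32)^2\ge15/16.$$
By (S2), $\|h\|_M\le3\sqrt\sigma$ and $\sum_{j\in P}h_j\le4p/5$. Since $h\ge0$, we get $h\le9/10$ on at least $p/9$ vertices of $P$. The cutoff $[\frac{80}3(h-\frac9{10})]$ has the required properties.

Suppose now that there is no such $i$. By (11), $\sum_{j\in B}\langle\phi_i,\phi_j\rangle\le\nu+m+1\le2\nu$ for all $i\in B$. Put $F_i=\sqrt\lambda\,\|v_i\|\phi_i$. Draw a Poisson process on $\Omega\times(0,\infty)$ whose intensity is the product of the measure on $\Omega$ and Lebesgue measure, and define
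$$\psi_i=\max_{(\omega,t)}\big[2F_i(\omega)/\sqrt t-1\big],$$
where $(\omega,t)$ runs over the points of the process. Only points in $\{t<4F_i(\omega)^2\}$ contribute, and this set has measure $4\lambda X_{ii}$. We control the energy, the zeros, and the ones of $\psi$ in turn.

*Energy.* For $x>0$, the derivative of $[2x/\sqrt t-1]$ in $x$ is $2/\sqrt t$ when $x^2<t<4x^2$, and is zero for almost all other $t$. Its squared norm in $L^2(dt)$ is $4\log4<6$. Bound $(\psi_i-\psi_j)^2$ by the sum of the squared differences over all points. Minkowski's integral inequality, (10), and (11) then give, on every edge,
$$\mathbb E(\psi_i-\psi_j)^2\le6\|F_i-F_j\|^2\lesssim\Theta\|v_i-v_j\|^2.$$
Thus $\mathbb E\|\psi\|_M^2\lesssim\Theta\,{\rm tr}(MX)\le\Theta\sigma$. By Markov's inequality, $\psi$ is a cutoff with probability at least $3/4$.

*Zeros.* The expected number of $i\in P$ with $\psi_i>0$ is at most $4\lambda\sum_{i\in P}X_{ii}\le p/5$. With probability at least $3/4$, this number is at most $4p/5$.

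*Ones.* We have $\psi_i=1$ exactly when a point falls in $U_i=\{t\le F_i(\omega)^2\}$, whose measure is $|U_i|=\lambda X_{ii}$. The number $Z$ of such $i\in B$ therefore has $\mathbb EZ=\sum_{i\in B}(1-e^{-|U_i|})\ge\mu/2$. The covariance of two of its indicators is
$$e^{-|U_i\cup U_j|}\big(1-e^{-|U_i\cap U_j|}\big)\le\int\min\{F_i^2,F_j^2\}\le\langle F_i,F_j\rangle\le\lambda\,\frac{X_{ii}+X_{jj}}2\langle\phi_i,\phi_j\rangle.$$
Summing gives ${\rm Var}\,Z\le2\nu\mu$. Chebyshev's inequality yields
$$\mathbb P(Z<\nu)\le\mathbb P(Z<\mu/4)\le32\nu/\mu\le1/4.$$

The three favorable events hold together with probability at least $1/4$, which proves b).

**c) Reaching the required count.** *Let $k=|A|-s$. Some cutoff $\psi$ vanishes on at least $p/10$ vertices of $P$, and equals $1$ either on at least $\delta$ vertices of $P$ or on at least $k-m$ vertices of $A$.*

Put $\Sigma=\sum_{i\in P}X_{ii}$. The vertices outside $P_0$ contribute at most $1/2$ to $\Sigma$. Recall that $\delta\le2^{-25}p$.

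If $\Sigma\ge256\delta$, apply b) with $B=P_0$, $\nu=\delta$, and $\lambda=256\delta/\Sigma\le1$. The hypotheses hold because $\mu\ge\lambda\Sigma/2=128\delta$ and $\lambda\Sigma=256\delta\le p/20$.

If $\Sigma<256\delta$, let $A_1=\{i\in A:X_{ii}>1/256\}$ and $\psi^0_i=[32\|v_i\|-1]$. Then $\|\psi^0\|_M^2\le1024\sigma$ and $\psi^0=1$ on $A_1$. Also, $\psi^0$ is positive on at most $1024\Sigma\le p/128$ vertices of $P$. If $\nu:=k-|A_1|\le m$, take $\psi=\psi^0$.

Otherwise, (S1) shows that $B=(A\cap P_0)\setminus A_1$ satisfies $\sum_{i\in B}X_{ii}\ge\nu-1/2\ge\nu/2$. Since $256\Sigma\le p/512$, step b) applies with $\lambda=256$. Let $\psi$ be the maximum of the resulting cutoff and $\psi^0$. It equals $1$ on at least $k$ vertices of $A$, and it vanishes on at least $p/9-p/128\ge p/10$ vertices of $P$.

**d) Combining the two sides.** Let $\psi$ and $\psi'$ be given by c) for $A$ and for $A'$. If $\psi\ge1/2$ on at least $\delta$ vertices of $P$, take $\psi^*=[2\psi]$. It has at least $\delta$ ones and at least $p/10\ge\delta$ zeros in $P$. The same applies to $\psi'$.

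In the remaining case, both cutoffs satisfy the second alternative of c). Take $\psi^*=[2\max(\psi,\psi')-1]$. It equals $1$ on at least
$$(|A|-s-m)+(|A'|-s-m)=\delta-2m$$
vertices of $P$. It is positive on fewer than $2\delta$ vertices of $P$, so it vanishes on at least $p-2\delta\ge\delta$ of them. ∎

### §6. Finite precision

The candidates are computed exactly by Lemma 2, so only $\sigma(A)$ and $\sigma(A')$ need attention.

As a preliminary step, form the signal that takes a most frequent label value on each connected component, and $0$ on unlabeled components. If it rejects at most $s$ labels, return it, since then $\mathcal N_s(\widehat f-f)\le\|f\|_L$.

Otherwise, $f$ fits two distinct label values in some component. Cauchy–Schwarz along a path gives $\|f\|_L^2\ge\zeta$, where
$$\zeta=\frac1N\,\min_{w_{ij}>0}w_{ij}\ \min_{y_i\ne y_j}(y_i-y_j)^2.$$
Additive errors of size $\zeta$ in $\sigma(A)$ and $\sigma(A')$ therefore change only the constants in the proof of Theorem 5.

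For fixed $\sigma$, the set defined by (S1)–(S3) is convex and bounded. Consider $X=I_N/2$, $z^i_i=3/4$, and $z^i_j=1/4$ for $j\ne i$. This point satisfies, with constant slack, all the constraints that do not involve $\sigma$. Here we use $A\subseteq T$ and $A'\subseteq T'$, which give $|A|,|A'|<2s$.

Mixing a point feasible at level $\sigma$ with a small multiple of this point shows that the feasible set at level $\sigma+\zeta/2$ contains a ball whose radius has polynomial bit size. The term $1/p$ in (S2) is there for this purpose. Bisection and the ellipsoid method [10] thus reach accuracy $\zeta$ in polynomial time.

### §7. Proof of Theorem 8

For a $d$-regular graph $H$ and a vertex set $S$, let $\Phi(S)$ be the number of edges leaving $S$, divided by $d|S|$. Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians with correlation $\rho$ both lie below their $\mu$-quantile.

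By [21], the Small-Set Expansion Hypothesis is equivalent to the following statement, see [1, Conjecture 2.19]. For every integer $q\ge1$ and all $\beta,\gamma>0$, it is NP-hard to distinguish regular graphs $H$ of these two kinds:

- **Yes:** the vertices split into $q$ sets of equal size, each with $\Phi\le2\beta$.
- **No:** every set $S$ containing a fraction $\mu$ of the vertices has $\Phi(S)\ge1-(\Gamma_{1-\beta/2}(\mu)+\gamma)/\mu$.

Take $q=\lfloor1/(4\theta)\rfloor$, $t=\lfloor\sqrt{(\log q)/8}\rfloor$, $\beta=1/t^2$, and $\gamma=1/(20q)$. We may assume that $H$ has $qk$ vertices for an integer $k$. Gaussian hypercontractivity gives $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$. In the No case, it follows that
$$\Phi(S)\ge1-q^{-\beta/8}-\tfrac1{10}\ge\tfrac12\qquad\text{whenever }k/2\le|S|\le k\sqrt q.\tag{12}$$

Set $s=(q-1)k$ and $m=\lfloor\theta s\rfloor\le k/4$. Build $G$ as follows:

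- Give each edge of $H$ the weight $1/(dk)$, and label all vertices of $H$ with $1$.
- Join an unlabeled vertex $i_0$ to each vertex of $H$ with weight $\beta/k$.
- Attach to $i_0$ a set $Z_0$ of $s$ leaves with weight $1$ and label $0$.
- Join an unlabeled vertex $i_1$ to $i_0$ with weight $1/t$, and attach to $i_1$ a set $Z_1$ of $qk$ leaves with weight $1$ and label $0$.

There are $2s+qk+k$ labels. Let $h_{i_0}=1$ and $\|\Lambda h\|_0\le2(s+m)$, so that $h$ vanishes on at least $qk+k/2$ labeled vertices. One of them lies in $Z_0\cup Z_1$, hence $\|h\|_L^2\ge1/(t+1)$. By (8), in both cases,
$$R_{s+m}\le\varepsilon\sqrt{t+1}.$$

In the No case, we claim that $\|h\|_L^2\ge1/64$. This is clear if $h$ vanishes somewhere on $Z_0$. Otherwise, $v=[1-2h]$ equals $1$ on at least $k/2$ vertices of $H$. If $v$ is positive on more than $k\sqrt q$ vertices of $H$, then their edges to $i_0$ contribute at least $\beta\sqrt q/4\ge1$. If not, (12) applies to all level sets $\{v^2>x\}$, $0\le x<1$, in $H$. With sums over the edges and vertices of $H$, integration in $x$ and Cauchy–Schwarz give
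$$\frac d2\sum_iv_i^2\le\sum_{ij}|v_i^2-v_j^2|\le\Big(\sum_{ij}(v_i-v_j)^2\Big)^{1/2}\Big(2d\sum_iv_i^2\Big)^{1/2}.$$
Thus $\sum_{ij}(v_i-v_j)^2\ge dk/16$, and the claim follows from $|v_i-v_j|\le2|h_i-h_j|$. By (8), $R_{s+m}\le8\varepsilon$ in the No case.

Suppose now that ${\rm gwce}_{Q,s}(\Delta)\le C'R_{s+m}$ for all $\varepsilon>0$.

In the Yes case, let $f$ be the indicator of one of the $q$ sets. It rejects $s$ labels, has $f_{i_0}=0$, and has $\|f\|_L^2\le3\beta$. Taking $\varepsilon=\sqrt3/t$ gives $|\Delta(y)|\le C'\sqrt{6/t}$.

In the No case, let $f$ equal $0$ on $\{i_1\}\cup Z_1$ and $1$ elsewhere. It rejects $s$ labels, has $f_{i_0}=1$, and has $\|f\|_L^2=1/t$. Taking $\varepsilon=1/\sqrt t$ gives $|\Delta(y)-1|\le8C'/\sqrt t$.

If $C'<\sqrt t/16$, then comparing $\Delta(y)$ with $1/2$ distinguishes the two cases. Since $\sqrt t$ is of order $\log^{1/4}(1/\theta)$, the first assertion follows. The second one follows from $R_s\le R_{s+m}$ by taking $\theta$ small. ∎
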